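\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Worst-case law invariant risk measures in closed form by computing one supremum twice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A worst-case risk measure reports the highest risk compatible with what is known about a loss. When the mean and variance are known, Li found a closed form for this value for every law invariant coherent risk measure. The shortest earlier proof that we know bounds the risk by the Cauchy--Schwarz inequality and then builds a distribution that meets the bound. We replace both halves by a single computation. Twice the risk minus the second moment is maximized over all distributions, with no constraint. Grouping distributions by their moments expresses the maximum through the unknown worst-case value, while completing a square expresses it through the risk spectrum. Equating the two answers proves Li's formula. The same computation gives worst-case Value-at-Risk, so the correspondence with that measure is also proved, without Cantelli's inequality or conic duality.
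\end{abstract}

\section{Introduction}

A risk manager often has usable estimates of the mean $\mu$ and the standard deviation $\sigma$ of a loss, and little else. A cautious response is to report the largest risk among all distributions with these two moments. For Value-at-Risk (VaR) with tail probability $\epsilon$, El Ghaoui et al.\ (2003) \cite{EOO} showed that the answer is $\mu+\sigma\sqrt{1/\epsilon-1}$. Conditional Value-at-Risk (CVaR) leads to the same number (see Chen et al.\ (2011) \cite{CHZ}). Li (2018) \cite{Li} discovered that the expression persists for all law invariant coherent risk measures: one replaces $1/\epsilon$ by the supremum of $\int_0^1\phi^2$ over the risk spectra $\phi$ that represent the measure. His proof uses a minimization formula for spectral risk measures, a minimax theorem, two rounds of conic duality and complementary slackness.

The formula has since been reproved and extended, for example by Cornilly et al.\ (2018) \cite{CRV}, Liu et al.\ (2020) \cite{LCLW}, Cai et al.\ (2025) \cite{CLM} and Pesenti et al.\ (2025) \cite{PWW}. Gao et al.\ (2026) \cite{GLWZ} recover it from optimality conditions for the quantile function, with multipliers fitted to the moments. The simplest proof known to us applies the Cauchy--Schwarz inequality to the centered quantile function and then checks an explicit extremal distribution. This method goes back at least to Moriguti (1953) \cite{Mor}. A recent account, for general distortions, is Proposition 4.1 of Zhao et al.\ (2026) \cite{ZBYS}. We take its specialization to spectral risk measures as our benchmark.

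Our proof starts from the unconstrained problem of maximizing $2\rho(Z)-\E[Z^2]$. For a spectral risk measure $\rho$ this problem is solved on sight: take the spectrum itself as the quantile function of $Z$. Its optimal value already determines the worst-case risk for every $(\mu,\sigma)$. There is thus no separate proof of sharpness, and no distribution or multiplier has to be fitted to the prescribed moments.

The ingredients have precedents. The reduction to mean zero and variance one is well known; the resulting constant is the standard risk coefficient of \cite{NSFK,KSW}. Recovering a homogeneous maximum from a quadratically penalized one is a classical device of convex analysis \cite[Section 15]{Roc}. Portfolio theory uses it to link quadratic utility with the best Sharpe ratio (see \v{C}ern\'y (2020) \cite{Cer}). Bernard et al.\ (2024) \cite{BPV} turn a Lagrangian in quantile space into a least-squares problem. What we contribute is the way these ideas are combined, which we have not seen used for this theorem. The formulas themselves are not new.

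Section 2 contains the proof and compares it with the benchmark. Section 3 derives the consequence for portfolio selection.

\section{Analytical Results}

Losses are square integrable random variables on an atomless probability space, so every distribution with finite variance occurs. A loss $X$ is \emph{standardized} if $\E[X]=0$ and $\E[X^2]=1$. Suprema may equal $+\infty$, and $0\cdot\infty=0$.

The quantile function of $Z$ is $q_Z(p):=\inf\{t\mid\mathbb{P}(Z\le t)\ge p\}$ for $0<p<1$. We use only its basic properties. The quantile functions of losses form the set $\mathcal{K}$ of all non-decreasing, left-continuous, square integrable functions on $(0,1)$. Indeed, if $U$ is uniform on $(0,1)$, then $q_Z(U)$ is distributed as $Z$, and any $q\in\mathcal{K}$ is the quantile function of $q(U)$. Moreover,
\[
\E[Z^2]=\int_0^1q_Z^2\,dp,\qquad q_{m+sZ}=m+s\,q_Z\quad(m\in\R,\ s\ge0).
\]

\begin{defn}
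(Spectral risk measures \cite{Ace} and their suprema) A \emph{spectrum} is a non-decreasing probability density $\phi$ on $(0,1)$. We take it left-continuous, which changes at most countably many values. For a spectrum $\phi$ and a nonempty set $\Phi$ of spectra, put
\[
\rho_\phi(Z):=\int_0^1\phi\,q_Z\,dp,\qquad\rho_\Phi(Z):=\sup_{\phi\in\Phi}\rho_\phi(Z).
\]
\end{defn}

Every real-valued law invariant coherent risk measure on $L^2$ has the form $\rho_\Phi$ \cite{Kus,Sha}. This explains the scope of Li's result. It plays no part in the proof, since the result is stated in terms of a given $\Phi$. For $0<\epsilon<1$, the $(1-\epsilon)$-VaR of $Z$ is $q_Z(1-\epsilon)$, and the $(1-\epsilon)$-CVaR is the spectral risk measure with spectrum $\phi_\epsilon:=\epsilon^{-1}\mathbf{1}_{(1-\epsilon,1)}$.

For a risk measure $\rho$, a mean $\mu\in\R$ and a standard deviation $\sigma\ge0$, the quantity to be found is
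\[
W_\rho(\mu,\sigma):=\sup\{\rho(Z)\mid\E[Z]=\mu,\ \operatorname{Var}[Z]=\sigma^2\}.
\]
We work first under the hypothesis of \cite{Li}, and remove it at the end of the section.

\begin{assumption}\label{ass}
Each $\phi\in\Phi$ is bounded. No common bound is required.
\end{assumption}

The following lemma is the first of our two evaluations of the unconstrained supremum
\[
M(\rho):=\sup_{Z\in L^2}\{2\rho(Z)-\E[Z^2]\}.
\]

\begin{lem}\label{lem}
Let $\rho:L^2\to(-\infty,\infty]$ satisfy $\rho(m+sZ)=m+s\rho(Z)$ for all $m\in\R$, $s\ge0$ and $Z\in L^2$. If $\rho(X)\ge0$ for some standardized $X$, then
\[
W_\rho(\mu,\sigma)=\mu+\sigma\sqrt{M(\rho)-1}.
\]
\end{lem}

\begin{proof}
The losses with mean $m$ and standard deviation $s$ are those of the form $m+sX$ with $X$ standardized. Hence $W_\rho(m,s)=m+s\kappa$, where $\kappa:=W_\rho(0,1)\ge0$. Grouping losses by $(m,s)$ gives
\[
M(\rho)=\sup_{m\in\R,\ s\ge0}\{(2m-m^2)+(2s\kappa-s^2)\}=1+\kappa^2.\qedhere
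\]
\end{proof}

The second evaluation proves the main result, the closed form in Theorems 2 and 3 of \cite{Li} (numbered as in the arXiv version).

\begin{thm}\label{main}
Under Assumption \ref{ass},
\[
W_{\rho_\Phi}(\mu,\sigma)=\mu+\sigma\sqrt{\sup_{\phi\in\Phi}\int_0^1\phi^2\,dp-1}.
\]
Spectral risk measures are the case $\Phi=\{\phi\}$.
\end{thm}

\begin{proof}
Lemma \ref{lem} applies: its first condition holds because $\int_0^1\phi=1$, and a fair sign $X=\pm1$ has $\rho_\phi(X)=\int_{1/2}^1\phi-\int_0^{1/2}\phi\ge0$. Since each $\phi$ itself lies in $\mathcal{K}$,
\[
M(\rho_\Phi)=\sup_{\phi\in\Phi}\,\sup_{q\in\mathcal{K}}\int_0^1\bigl[\phi^2-(\phi-q)^2\bigr]\,dp=\sup_{\phi\in\Phi}\int_0^1\phi^2\,dp.\qedhere
\]
\end{proof}

To show what has been saved, we recall the benchmark proof. With $k:=\|\phi-1\|_2=(\int_0^1\phi^2-1)^{1/2}$, it runs as follows.
\begin{enumerate}
\item Center both factors, so that $\rho_\phi(Z)-\mu=\int_0^1(\phi-1)(q_Z-\mu)\,dp$, and bound this by $\sigma k$ using the Cauchy--Schwarz inequality.
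\item Form $q=\mu+\sigma(\phi-1)/k$. Check that it is a quantile function, that it has the required mean and variance, and that its risk is $\mu+\sigma k$.
\item Treat separately the case $k=0$, where this $q$ is undefined.
\item Pass from one spectrum to $\Phi$ by exchanging suprema.
\end{enumerate}
That proof is already short, and the two arguments are related, since optimizing a scale inside a square is also a standard way to prove the Cauchy--Schwarz inequality. The gain therefore lies more in the number of things to be supplied than in the number of lines. We keep the exchange of suprema and add a standardization and a sign check. In return, steps 1--3 are replaced by equalities that rest only on $\max_x(2ax-x^2)=a^2$. No integral inequality is quoted, nothing is divided by $k$, and the bound comes together with its sharpness.

The worst-case distribution is not needed in our proof, but it can be read off afterwards. For a single spectrum, $\phi(U)$ maximizes $2\rho_\phi(Z)-\E[Z^2]$, so it has the largest risk among losses that share its two moments. If $\phi$ is not constant, shifting and scaling $\phi(U)$ gives a worst case for any $(\mu,\sigma)$.

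There is a further saving in the remaining assertion of Li's Theorem 3, the correspondence with VaR and CVaR. It requires the worst-case VaR, which is quoted from \cite{EOO} in \cite{Li} and derived from Cantelli's inequality in \cite{ZBYS}. Lemma \ref{lem} does not assume convexity, so it covers VaR as well.

\begin{cor}\label{var}
Under Assumption \ref{ass}, let $\epsilon:=1/\sup_{\phi\in\Phi}\int_0^1\phi^2\,dp$. For every $(\mu,\sigma)$, the worst-case values of $\rho_\Phi$, of $(1-\epsilon)$-CVaR and of $(1-\epsilon)$-VaR coincide.
\end{cor}

At the endpoints we use the usual limiting definitions: $0$-VaR is the essential infimum, $0$-CVaR is the mean, and $1$-VaR and $1$-CVaR are the essential supremum.

\begin{proof}
Let $0<\epsilon<1$. The claim for CVaR follows from Theorem \ref{main}, since $\int_0^1\phi_\epsilon^2=1/\epsilon$. For VaR, put $v:=\max\{q_Z(1-\epsilon),0\}$. Then $q_Z^2\ge v^2$ on $[1-\epsilon,1)$, so
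\[
2q_Z(1-\epsilon)-\E[Z^2]\le2v-\epsilon v^2\le1/\epsilon.
\]
For $\epsilon<\delta<1$, the loss $Z=\phi_\delta(U)$ makes the left side equal to $1/\delta$. Letting $\delta\downarrow\epsilon$ gives $M(\mathrm{VaR})=1/\epsilon$. This loss has VaR $1/\delta$ and mean $1$, so its standardization has positive VaR, and Lemma \ref{lem} applies.

For the endpoints, note that the standardization of $\phi_\delta(U)$ takes the values $-\sqrt{\delta/(1-\delta)}$ and $\sqrt{(1-\delta)/\delta}$. Letting $\delta\downarrow0$ shows that the essential infimum, which never exceeds the mean, has worst-case value $\mu$, and that the essential supremum has worst-case value $\mu+\sigma\cdot\infty$. These are the values in Theorem \ref{main} for $\epsilon=1$ and $\epsilon=0$.
\end{proof}

Thus the equivalent tail probability is $1/M(\rho)$, an expression that does not refer to any representation of $\rho$. We close the section by removing the boundedness hypothesis.

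\begin{thm}\label{unb}
Theorem \ref{main} and Corollary \ref{var} hold for every nonempty set $\Phi$ of spectra.
\end{thm}

\begin{proof}
For $q\in\mathcal{K}$, the negative part of $\phi q$ is at most $\phi(1/2)|q|$ on $(0,1/2]$ and at most $|q(1/2)|\phi$ on $[1/2,1)$. So $\rho_\phi$ is well defined with values in $(-\infty,\infty]$, and Lemma \ref{lem} applies as before. We still have $2\phi q-q^2\le\phi^2$ pointwise. The functions $q_n:=\min\{\phi,n\}\in\mathcal{K}$ satisfy $2\phi q_n-q_n^2\ge q_n^2$, and $q_n^2\uparrow\phi^2$. Monotone convergence gives $M(\rho_\phi)=\int_0^1\phi^2$, and therefore $M(\rho_\Phi)=\sup_{\phi\in\Phi}\int_0^1\phi^2$. The proof of Corollary \ref{var} is unchanged.
\end{proof}

\section{Robust Portfolio Optimization}

Now let $R$ be a vector of $n$ asset returns, of which only the mean $\mu\in\R^n$ and the covariance matrix $\Sigma$ are specified. We write $R\sim(\mu,\Sigma)$. A portfolio $x$ incurs the loss $-R^\top x$. The application in \cite{Li} follows from Section 2 and a known projection property \cite{Pop,CHZ}, whose proof we include.

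\begin{lem}\label{proj}
As the distribution of $R\sim(\mu,\Sigma)$ varies, that of $-R^\top x$ ranges over exactly the distributions with mean $-\mu^\top x$ and variance $x^\top\Sigma x$.
\end{lem}

\begin{proof}
The loss always has these moments. Put $b:=\Sigma^{1/2}x$. If $b=0$, only a point mass has them. Otherwise, extend $e_1:=-b/\|b\|$ to an orthonormal basis $e_1,\dots,e_n$. Take independent standardized variables $X_1,\dots,X_n$, where $X_1$ has any prescribed standardized distribution. Then $R:=\mu+\Sigma^{1/2}\sum_iX_ie_i$ satisfies $R\sim(\mu,\Sigma)$ and $-R^\top x=-\mu^\top x+\|b\|X_1$.
\end{proof}

Lemma \ref{proj} and Theorem \ref{unb} give the objective of the robust portfolio problem.

\begin{cor}
For every nonempty set $\Phi$ of spectra and every $x\in\R^n$,
\[
\sup_{R\sim(\mu,\Sigma)}\rho_\Phi(-R^\top x)=-\mu^\top x+\sqrt{x^\top\Sigma x}\,\sqrt{\sup_{\phi\in\Phi}\int_0^1\phi^2\,dp-1}.
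\]
The same function of $x$ results from $(1-\epsilon)$-VaR and $(1-\epsilon)$-CVaR, with $\epsilon$ as in Corollary \ref{var}.
\end{cor}

When the last factor is finite, minimizing this function over a polytope is a second-order cone program. Since $\epsilon$ does not depend on $x$, $\mu$ or $\Sigma$, the three robust problems still agree when $(\mu,\Sigma)$ is only known to lie in some set.

\section{Concluding Remarks}

Under mean and variance information, translation invariance and positive homogeneity leave one unknown number $\kappa$ in the worst-case risk. One equation is enough to find it. Evaluating $\sup_Z\{2\rho(Z)-\E[Z^2]\}$ in two ways supplies that equation, namely $1+\kappa^2=\sup_{\phi\in\Phi}\int_0^1\phi^2$. For VaR and CVaR with tail probability $\epsilon$ the same supremum equals $1/\epsilon$, which accounts for the correspondence that Li observed.

\begin{thebibliography}{99}

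\bibitem{Ace}
{\sc C.~Acerbi}, {\em Spectral measures of risk: A coherent representation of subjective risk aversion}, Journal of Banking \& Finance, 26 (2002), pp.~1505--1518.

\bibitem{BPV}
{\sc C.~Bernard, S.~M. Pesenti, and S.~Vanduffel}, {\em Robust distortion risk measures}, Mathematical Finance, 34 (2024).

\bibitem{CLM}
{\sc J.~Cai, J.~Y.-M. Li, and T.~Mao}, {\em Distributionally robust optimization under distorted expectations}, Operations Research, 73 (2025).

\bibitem{Cer}
{\sc A.~\v{C}ern\'y}, {\em The Hansen ratio in mean--variance portfolio theory}, arXiv:2007.15980, 2020.

\bibitem{CHZ}
{\sc L.~Chen, S.~He, and S.~Zhang}, {\em Tight bounds for some risk measures, with applications to robust portfolio selection}, Operations Research, 59 (2011), pp.~847--865.

\bibitem{CRV}
{\sc D.~Cornilly, L.~R\"uschendorf, and S.~Vanduffel}, {\em Upper bounds for strictly concave distortion risk measures on moment spaces}, Insurance: Mathematics and Economics, 82 (2018), pp.~141--151.

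\bibitem{EOO}
{\sc L.~El Ghaoui, M.~Oks, and F.~Oustry}, {\em Worst-case value-at-risk and robust portfolio optimization: A conic programming approach}, Operations Research, 51 (2003), pp.~543--556.

\bibitem{GLWZ}
{\sc J.~Gao, J.~Y.-M. Li, Z.~Wang, and Y.~Zhang}, {\em Distributions or quantiles? A convex variational theory of worst-case risk}, arXiv:2610.29652, 2026.

\bibitem{KSW}
{\sc D.~Kuhn, S.~Shafiee, and W.~Wiesemann}, {\em Distributionally robust optimization}, arXiv:2411.02549, 2024.

\bibitem{Kus}
{\sc S.~Kusuoka}, {\em On law invariant coherent risk measures}, Advances in Mathematical Economics, 3 (2001), pp.~83--95.

\bibitem{Li}
{\sc J.~Y.-M. Li}, {\em Closed-form solutions for worst-case law invariant risk measures with application to robust portfolio optimization}, Operations Research, 66 (2018), pp.~1533--1541; arXiv:1609.04065.

\bibitem{LCLW}
{\sc F.~Liu, J.~Cai, C.~Lemieux, and R.~Wang}, {\em Convex risk functionals: Representation and applications}, Insurance: Mathematics and Economics, 90 (2020), pp.~66--79.

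\bibitem{Mor}
{\sc S.~Moriguti}, {\em A modification of Schwarz's inequality with applications to distributions}, Annals of Mathematical Statistics, 24 (1953), pp.~107--113.

\bibitem{NSFK}
{\sc V.~A. Nguyen, S.~Shafiee, D.~Filipovi\'c, and D.~Kuhn}, {\em Mean-covariance robust risk measurement}, arXiv:2112.09959, 2021.

\bibitem{PWW}
{\sc S.~M. Pesenti, Q.~Wang, and R.~Wang}, {\em Optimizing distortion riskmetrics with distributional uncertainty}, Mathematical Programming, (2025).

\bibitem{Pop}
{\sc I.~Popescu}, {\em Robust mean-covariance solutions for stochastic optimization}, Operations Research, 55 (2007), pp.~98--112.

\bibitem{Roc}
{\sc R.~T. Rockafellar}, {\em Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sha}
{\sc A.~Shapiro}, {\em On Kusuoka representation of law invariant risk measures}, Mathematics of Operations Research, 38 (2013), pp.~142--152.

\bibitem{ZBYS}
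{\sc M.~Zhao, N.~Balakrishnan, C.~Yin, and H.~Shao}, {\em Extremal cases of distortion risk measures with partial information}, arXiv:2404.13637, version of 2026.

\end{thebibliography}

\end{document}
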